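\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rexp}{\mathbb{R}_{\exp}}

\title{Gibbs measures with an o-minimal potential need not converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the measures with density proportional to $e^{-f(x)/t}$ as $t\to0$, where $f:\R^d\to\R$ is continuous, coercive and definable in an o-minimal structure. They converge if $d=1$. We prove that they need not converge if $d\ge2$, even when $f$ is $\mathcal C^\infty$ and has two global minima. In fact, every non-empty compact connected set of probability measures on a finite set is the set of limit points for some such $f$, in a suitable o-minimal structure. We also give a single well for which no definable change of variables yields a limit law with a density. The main step is the construction of o-minimal expansions of the real exponential field in which the area of a definable one-parameter family of planar sets has lower limit $0$ and upper limit $+\infty$.
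\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be a function to be minimized and let $\pi_t$ be the probability measure with density proportional to $e^{-f/t}$. The limit of $\pi_t$ as $t\to0$ describes which global minima are selected by simulated annealing, and with which probabilities. In the classical theorem of Chiang, Hwang and Sheu \cite{CHS}, the existence of this limit is an assumption.

The limit was computed by Hwang \cite{Hwang} for non-degenerate minima, and by Athreya and Hwang \cite{AH} under a scaling hypothesis. Bras \cite{Bras} checked this hypothesis for a class of strictly polynomial minima and obtained the rate of convergence. He treated the flat well $e^{-1/\|x\|^2}$ separately, and suggested that in general the mass goes to the most degenerate wells. For analytic $f$, resolution of singularities ranks the wells in this way \cite{Wat}; see \cite{WZ} for the consequences for annealing. More generally, the limit exists for globally subanalytic $f$, by the description of volumes in \cite{CLR,CM}. This class contains no infinitely flat isolated minimum. For arbitrary smooth $f$, on the other hand, convergence is easily destroyed by inserting an oscillating factor in a flat well.

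\medskip

In optimization, the usual way to allow flat functions and to forbid oscillations is to assume that $f$ is definable in an o-minimal structure. This assumption alone implies the convergence of bounded gradient trajectories \cite{Kur}, and it underlies the analysis of stochastic subgradient methods in \cite{DDKL}. It is natural to expect that it also implies the convergence of $\pi_t$. The difficulty is that $\pi_t$ is defined by integrals. Antiderivatives of definable functions of one variable are definable in a larger o-minimal structure \cite{Spe}, but integrals with a parameter are a long-standing problem; see \cite{Kai} and \cite[Section 4.2.1]{PCP}. For Gibbs measures one would only need such integrals not to oscillate at leading order.

\medskip

We prove that they can oscillate at leading order. We construct a function $h>0$, definable in an o-minimal expansion of the real exponential field, such that
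$$\liminf_{y\to\infty}\int_0^1h(y,v)\,dv=0,\qquad\limsup_{y\to\infty}\int_0^1h(y,v)\,dv=+\infty .$$
We deduce that two wells of a smooth definable function on $\R^2$ can in turn carry almost all the mass of $\pi_t$, infinitely often. Thus definable wells cannot be ranked by any notion of degeneracy that predicts the limit. More precisely, for $d\ge2$ and finitely many wells, o-minimality puts no restriction at all on the set of limit points of $\pi_t$. To our knowledge, no definable family whose volume oscillates at leading order was known. Our structures are built for this purpose, and we make no claim about potentials definable in $\Rexp$ or $\R_{\mathrm{an},\exp}$.

The function $h$ is derived from the nested exponential
\begin{equation}\label{eq:intro}
x=c_0y+\exp\Big(c_1\log\log y+\exp\big(c_2\log\log\log\log y+\cdots\big)\Big).
\end{equation}
The constants $c_j$ are generic, the depth grows with $y$, and the innermost argument is a bounded variable $u$. We show that the form $\rho(y)\,du$, written in the variable $x$, is o-minimal for a large class of very slowly oscillating functions $\rho$. A given system of equations involves only finitely many derivatives at finitely many points. These data are far more sensitive to the constants $c_j$ than to anything that happens deeper in \eqref{eq:intro}, including the oscillation of $\rho$. We turn this into a proof that the system has finitely many regular solutions.

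Several ingredients come from earlier work. O-minimality follows from this finiteness by theorems of Wilkie \cite{Wil99} and Lion \cite{Lion}. Generic constants were used to build o-minimal structures by Le Gal and Rolin \cite{LGR} and by Le Gal \cite{LG}, in a quasianalytic setting. Formal expressions like \eqref{eq:intro} are the nested transseries of van der Hoeven and Schmeling \cite{vdH,Sch}, and Freni \cite{Fre} studies a condition on o-minimal theories which excludes such behaviour. Our choice of \eqref{eq:intro} was guided by the role of $1/(x\log x\log\log x\cdots)$ as an obstruction to asymptotic integration \cite{ADH}. Colliding points are handled by polynomial interpolation, as for instance in \cite{GS}.

\medskip

Section \ref{sec:def} fixes the notations. In Section \ref{sec:gibbs} we settle the case $d=1$, then state the problem and our results. The o-minimal structures are constructed in Section \ref{sec:structure}, and the potentials in Section \ref{sec:proofs}. The appendix recalls the proof of Lion's part of the criterion for o-minimality.

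\section{Definitions and notations}\label{sec:def}

A \emph{potential} is a continuous coercive function $f:\R^d\to[0,\infty)$ with $\min f=0$ and $e^{-f}\in L^1(\R^d)$. For $t\in(0,1]$, $X_t$ is a random vector with law $\pi_t$. We write $\mathcal L(f)$ for the set of weak limit points of $\pi_t$ as $t\to0$, and $\lambda_d$ for the Lebesgue measure.

We put $L(y)=\log\log y$. We use the $\mathcal C^\infty$ step function $\chi$ which equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is given on $(0,1)$ by
$$\chi(s)=\frac{e^{-1/s}}{e^{-1/s}+e^{-1/(1-s)}}.$$
The notation $A=y^{O(1)}$ means that $|A|\le y^M$ for some constant $M$ and all large $y$. The jet $J^nH(\zeta)$ is the list of the partial derivatives of order at most $n$ of $H$ at $\zeta$. A solution of a system of $N$ equations in $N$ unknowns is \emph{regular} if the Jacobian matrix is invertible there.

Given a collection of real functions, a set or a map is \emph{definable} in the structure that they generate if it is described by a first-order formula using these functions, $+$, $\times$, $<$ and real constants. The structure is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. The structure $\Rexp$ generated by $\exp$ is o-minimal \cite{Wil96}. We use the basic theorems of \cite{vdD}: monotonicity, $\mathcal C^1$ cell decomposition, uniform finiteness, dimension of fibres and definable choice.

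Let $a$ be a finite tuple of real numbers. A set is \emph{$a$-definable} if it is definable in $\Rexp$ with no constants other than integers and the entries of $a$. Definable choice requires no new constants.

\begin{definition}
A point of $\R^n$ is \emph{generic over $a$} if it lies in no $a$-definable subset of $\R^n$ with empty interior. A sequence $(c_j)_{j\ge0}$ in $(1,2)$ is \emph{generic} if every $(c_0,\ldots,c_n)$ is generic over the empty tuple.
\end{definition}

There are countably many formulas, and a definable set with empty interior is negligible. Hence almost every sequence in $(1,2)$ is generic.

\begin{theorem}[Wilkie \cite{Wil99}, Lion \cite{Lion}]\label{thm:criterion}
For $N\ge1$, let $\mathcal F_N$ be a ring of $\mathcal C^\infty$ functions on $\R^N$ containing the affine functions. Assume that the family $(\mathcal F_N)$ is stable under partial derivatives and under composition on the right with affine maps. If for every $N$, every system $g_1=\cdots=g_N=0$ with $g_i\in\mathcal F_N$ has finitely many regular solutions, then the family generates an o-minimal structure.
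\end{theorem}

\section{Convergence of Gibbs measures}\label{sec:gibbs}

\subsection{Properties of Gibbs measures}

\begin{proposition}\label{prop:basic}
Let $f$ be a potential.
\begin{enumerate}
\item $\mathcal L(f)$ is a non-empty compact connected set of probability measures on $\{f=0\}$.
\item If $d=1$ and $f$ is definable in an o-minimal structure, then $\pi_t$ converges as $t\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a Borel set $A$, let $V_A(\varepsilon)=\lambda_d(A\cap\{f\le\varepsilon\})$, and let $V=V_{\R^d}$. By Fubini's theorem,
$$\pi_t(A)=\int_0^\infty e^{-\varepsilon/t}V_A(\varepsilon)\,d\varepsilon\Big/\int_0^\infty e^{-\varepsilon/t}V(\varepsilon)\,d\varepsilon .$$
For $\delta>0$, the range $\varepsilon\ge\delta$ contributes $O(e^{-\delta/t})$ to each integral, while the denominator is at least a constant times $e^{-\delta/(2t)}$. So this range is negligible, and in particular $\pi_t(f\ge\delta)\to0$. The curve $t\mapsto\pi_t$ is continuous and tight, which gives the first point.

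If $d=1$ and $A$ is a half-line, then $A\cap\{f\le\varepsilon\}$ is a union of a bounded number of intervals. Hence $V_A/V$ is definable and has a limit at $0^+$. Then $\pi_t(A)$ tends to the same limit, and tightness gives weak convergence.
\end{proof}

\subsection{Statement of the problem}

Let $d\ge2$ and let $f$ be a potential definable in an o-minimal structure. We consider the two questions studied in \cite{Bras} for polynomial minima. If $f$ has a single global minimum, is there a change of variables $T_t$ such that $T_t(X_t)$ converges to a law with a density? If $f$ has several global minima, does $\pi_t$ converge?

\subsection{Main results}

The examples exist in each of the following regularity classes, where $x^\star$ denotes any global minimum and $p\ge1$ is any integer.
\begin{itemize}
\item[$(\mathrm R_\infty)$] $f$ is $\mathcal C^\infty$ and all its derivatives vanish at $x^\star$.
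\item[$(\mathrm R_p)$] $f$ is $\mathcal C^{2p-1}$ and $f(x^\star+z)=\|z\|^{2p+o(1)}$ as $z\to0$.
\end{itemize}

\begin{theorem}[Single well case]\label{thm:single}
Let $d\ge2$. In each class there is a potential $f$ on $\R^d$, definable in some o-minimal structure, with $\{f=0\}=\{0\}$ and
$$\liminf_{t\to0}\pi_t(x_2>0)=0,\qquad\limsup_{t\to0}\pi_t(x_2>0)=1 .$$
Moreover, let $T_t:\R^d\to\R^d$, $0<t<1$, be injective maps such that $(x,t)\mapsto T_t(x)$ is definable in an o-minimal structure. Then $T_t(X_t)$ does not converge in law to a random vector with a density.
\end{theorem}

\begin{theorem}[Multiple well case]\label{thm:multiple}
Let $d\ge2$, let $x_1^\star,\ldots,x_m^\star$ be distinct points of $\R^d$, and let $\mathcal K$ be a non-empty compact connected set of probability measures on these points. In each class there is a potential $f$, definable in some o-minimal structure, such that
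$$\{f=0\}=\{x_1^\star,\ldots,x_m^\star\}\qquad\text{and}\qquad\mathcal L(f)=\mathcal K .$$
\end{theorem}

Both results rest on the following theorem.

\begin{theorem}[Oscillating integrals]\label{thm:main}
Let $(S_j)_{j\ge0}$ be a sequence in $\R^m$ with $S_0=0$ and $\|S_{j+1}-S_j\|_\infty\le1$. There are $\mathcal C^\infty$ functions $h_1,\ldots,h_m:\R\times(0,1)\to(0,\infty)$ with the following properties, where $\rho_l(y)=\int_0^1h_l(y,v)\,dv$.
\begin{enumerate}
\item The structure generated by $\exp,h_1,\ldots,h_m$ is o-minimal.
\item The map $(\log\rho_1,\ldots,\log\rho_m)$ is Lipschitz. For an increasing sequence $Y_j\to\infty$, it maps $[Y_j,Y_{j+1}]$ onto the segment $[S_j,S_{j+1}]$.
\item As $y\to\infty$, uniformly in $v$, we have $\rho_l(y)\ge1/\log y$, $h_l(y,v)=O(\rho_l(y)\log^3y)$, and $\partial^\alpha h_l(y,v)=y^{O(1)}$ for every $\alpha$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:}
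\begin{enumerate}
\item By Proposition \ref{prop:basic}, neither the condition $d\ge2$ nor the conditions on $\mathcal K$ can be removed from Theorem \ref{thm:multiple}.
\item The maps $T_t$ in Theorem \ref{thm:single} include the normalizations used in \cite{AH,Bras}: a rotation followed by powers of $t$ on each axis, or multiplication by $\log^{1/2}(1/t)$.
\item Take $m=1$ in Theorem \ref{thm:main}, with $(S_j)$ unbounded above and below. Then $\rho_1(y)$ is the area under the graph of $h_1(y,\cdot)$. It is not within a bounded factor of any function definable in any o-minimal structure, since such a function is eventually monotone.
\item Our potentials equal $1+\|x\|^2$ outside a compact set. Take one in the class $(\mathrm R_\infty)$ and consider the annealing diffusion $dZ_s=-\nabla f(Z_s)ds+\sqrt{2t(s)}\,dW_s$, with $t(s)=A/\log(s+2)$ and $A$ large. By \cite{Mic}, the relative entropy of the law of $Z_s$ with respect to $\pi_{t(s)}$ tends to $0$. So this law also has $\mathcal K$ as its set of limit points.
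\item The oscillation is extremely slow: $Y_j$ is a tower of $2j$ exponentials.
\end{enumerate}

\section{An o-minimal structure with oscillating integrals}\label{sec:structure}

In this section we prove Theorem \ref{thm:main}. We fix $(S_j)$ and a generic sequence $(c_j)$.

\subsection{Construction of the functions}

Let $A=2m+1$, and fix an integer $Y\ge16$ such that $e^A\log^3y\le y$ for $y\ge Y$. For $j\ge0$, $y\in\R$ and $u\in[0,A]$, we define $\Phi_j(y,u)\in\R$ and $\psi_j(y)\in\R^m$. If $y\le Y$, then $\Phi_j(y,u)=u$ and $\psi_j(y)=0$. If $y>Y$, then
\begin{align*}
\Phi_j(y,u)&=\big(1-\chi(y-Y)\big)\,u+\chi(y-Y)\big(c_jy+\exp\Phi_{j+1}(L(y),u)\big),\\
\psi_j(y)&=\chi(y-Y)\,(S_{j+1}-S_j)+\psi_{j+1}(L(y)).
\end{align*}
Since $1\le L(y)\le y-1$ for $y\ge Y$, the recursion stops after a bounded number of steps on each set $\{y<Y'\}$. So these functions are $\mathcal C^\infty$, and their restrictions to $\{y<Y'\}$ are definable in $\Rexp$.

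\begin{lemma}\label{lem:bounds}
We have $\partial_u\Phi_j\ge1$. For $y>Y$ we have
$$1\le\exp\Phi_{j+1}(L(y),u)\le e^A\log^3y,\qquad\|\psi_j(y)\|_\infty\le L(y).$$
For $y\ge Y+1$ we have $y\le\Phi_j(y,u)\le3y$. Every partial derivative of $\Phi_j$ and of $\psi_j$ is $y^{O(1)}$, uniformly in $u$.
\end{lemma}

\begin{proof}
An induction on $\lceil y\rceil$, for all $j$ at once, gives $0\le\Phi_j\le3\max(y,0)+A$ together with all the stated inequalities.

For the last claim, fix $n\ge1$. Let $M(Z)$ be the supremum of $2$ and of the absolute values of all the derivatives of order at most $n$ of all the $\Phi_j$ and $\psi_j$ on $\{y\le Z\}$. The derivatives of $\chi$, and those of $L$ on $[Y,\infty)$, are bounded. Also $\exp\Phi_{j+1}(L(y),u)\le y$. The chain rule therefore gives
$$M(Z)\le C_n\,Z\,M(L(Z))^n\qquad(Z>Y).$$
In particular $M(Z)$ is finite. Choose $Z_0>\max(Y,C_n)$ such that $L(Z)\ge2$ and $L(Z)^{2n}\le Z$ for $Z\ge Z_0$. Then choose $q\ge4$ such that $M(Z)\le Z^q$ on $[2,Z_0]$. By induction on $\lceil Z\rceil$, we get $M(Z)\le Z^{2+q/2}\le Z^q$ for all $Z\ge Z_0$.
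\end{proof}

Let $U_j(y,\cdot)$ be the inverse function of $\Phi_j(y,\cdot)$. By Lemma \ref{lem:bounds}, $0<\partial_xU_j\le1$, and $1/\partial_xU_j$ and all the derivatives of $U_j$ are $y^{O(1)}$. Define $\rho_l$ by $(\log\rho_1,\ldots,\log\rho_m)=\psi_0$. For $1\le l\le m$ and $b\in\{2l-1,2l\}$, put
$$F_b(y)=\Phi_0(y,b),\qquad H_b(y,x)=\rho_l(y)\,\big(U_0(y,x)-b\big).$$
The zero set of $H_b$ is the graph of $F_b$, and $\partial_xH_{2l-1}=\partial_xH_{2l}$. With either choice of $b$, we define
\begin{equation}\label{eq:h}
h_l(y,v)=\big(F_{2l}(y)-F_{2l-1}(y)\big)\;\partial_xH_b\big(y,\ (1-v)F_{2l-1}(y)+vF_{2l}(y)\big).
\end{equation}
Then $\int_0^1h_l(y,v)\,dv=\rho_l(y)$, and the third point of Theorem \ref{thm:main} follows from Lemma \ref{lem:bounds}.

Let $Y_0=Y$ and $Y_{j+1}=\exp\exp Y_j$, and let $L^j$ be the $j$-th iterate of $L$. On $[Y_j,Y_{j+1}]$ we have
$$\psi_0(y)=S_j+\chi(L^j(y)-Y)\,(S_{j+1}-S_j),\qquad 0<(L^j)'(y)\le1 .$$
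This proves the second point. The rest of the section is devoted to the first one.

\subsection{Generic constants}

\begin{lemma}\label{lem:tail}
Let $a$ be a finite tuple. For all large $k$ and all $K>k$, the point $(c_k,\ldots,c_{K-1})$ is generic over $(a,c_0,\ldots,c_{k-1})$.
\end{lemma}

\begin{proof}
Let $\dim(b/a)$ be the least dimension of an $a$-definable set containing $b$. It satisfies $\dim(b,b'/a)=\dim(b/a)+\dim(b'/a,b)$, see \cite[Section 1]{Pil}. Write $c_{<k}=(c_0,\ldots,c_{k-1})$. The integers $\dim(a/c_{<k})$ are non-increasing, hence constant for large $k$. For such $k$, additivity gives
$$\dim(c_k,\ldots,c_{K-1}/a,c_{<k})=(K-k)+\dim(a/c_{<K})-\dim(a/c_{<k})=K-k.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:derivative}
Let $\Omega\subset\R^n\times\R$ and $g:\Omega\to\R$ be $a$-definable. Let $\gamma^\star\in\R^n$ be generic over $a$, and assume that $(\gamma^\star,\tau)\in\Omega$ for arbitrarily large $\tau$. Then for all large $\tau$, $g$ is defined and $\mathcal C^1$ near $(\gamma^\star,\tau)$, and
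$$\|\nabla_\gamma g(\gamma^\star,\tau)\|=O\big(1+g(\gamma^\star,\tau)^2\big)\quad\text{as }\tau\to\infty .$$
\end{lemma}

\begin{proof}
Replacing $g$ by $g/(1+|g|)$, we may assume $|g|\le1$, and we must show that the gradient is bounded. Let $\Omega'$ be the set of interior points of $\Omega$ near which $g$ is $\mathcal C^1$. Then $\dim(\Omega\setminus\Omega')\le n$. So the set of $\gamma$ over which $\Omega\setminus\Omega'$ has an infinite fibre has empty interior, and does not contain $\gamma^\star$. The fibre of $\Omega$ over $\gamma^\star$ contains a half-line, so $(\gamma^\star,\tau)\in\Omega'$ for all large $\tau$.

Suppose that $|\partial_{\gamma_j}g(\gamma^\star,\tau)|$ is unbounded as $\tau\to\infty$. By monotonicity it tends to infinity. Consider the set of $\gamma$ such that $(\gamma,\tau)\in\Omega'$ for all large $\tau$ and $|\partial_{\gamma_j}g(\gamma,\tau)|\to\infty$. It is $a$-definable and contains $\gamma^\star$. So it has non-empty interior and contains a segment $\Sigma$ parallel to the $j$-th axis.

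Let $\Sigma_\tau$ be the set of $\gamma\in\Sigma$ with $(\gamma,\tau)\in\Omega'$ and $\partial_{\gamma_j}g(\gamma,\tau)\ne0$. It is a union of a bounded number of intervals, on each of which $g(\cdot,\tau)$ is monotone. Hence $\int_{\Sigma_\tau}|\partial_{\gamma_j}g|\,d\gamma_j$ is bounded in $\tau$. This contradicts Fatou's lemma.
\end{proof}

\subsection{Coordinates at depth $K$}\label{sec:depth}

Fix integers $0\le k<K$. We define functions of $(w,s)\in\R^2$ by
\begin{equation}\label{eq:tower}
y_K=w,\quad x_K=s,\qquad y_j=\exp\exp y_{j+1},\quad x_j=c_jy_j+e^{x_{j+1}}\quad(0\le j<K).
\end{equation}
The map $(w,s)\mapsto(y_0,x_0)$ is a diffeomorphism onto an open set. Its inverse $\kappa$ is computed by $y_{j+1}=L(y_j)$ and $x_{j+1}=\log(x_j-c_jy_j)$. For a point $(y_0,x_0)=(y,\Phi_0(y,u))$ with $y$ large, we have
\begin{equation}\label{eq:strip}
y_j=L^j(y),\qquad x_j=\Phi_j(y_j,u)\in[y_j,3y_j],\qquad\psi_0(y)=S_K+\psi_K(y_K).
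\end{equation}

When $\gamma^\star=(c_k,\ldots,c_{K-1})$ is replaced by a variable $\gamma=(\gamma_k,\ldots,\gamma_{K-1})$, we write $\kappa_\gamma$ instead of $\kappa$. At a fixed point $(y_0,x_0)$, the coordinate $x_j$ does not depend on $\gamma_j$. As $\partial_sx_j=\exp(x_{j+1}+\cdots+x_K)$, we obtain at $\gamma=\gamma^\star$
\begin{equation}\label{eq:variation}
\partial_{\gamma_j}\kappa_\gamma=(0,-E_j\circ\kappa),\qquad\text{where}\quad E_j=\frac{y_j}{\partial_sx_j}=e^{\phi_j},\quad\phi_j=e^{y_{j+1}}-\sum_{i=j+1}^Kx_i .
\end{equation}

Consider two points $(w,s)$ and $(w',s')$ with $1\le w\le s$ and $1\le w'\le s'$. Primes denote values at the second point, and we put $\delta_j=|y_j-y_j'|+|x_j-x_j'|$. Since $x_{j+1}\ge y_{j+1}$ and $c_j\le2$, the mean value theorem gives
\begin{equation}\label{eq:contraction}
|y_{j+1}-y_{j+1}'|\le\frac{|y_j-y_j'|}{\min(y_j,y_j')},\qquad\delta_{j+1}\le3e^{-\min(y_{j+1},y_{j+1}')}\,\delta_j .
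\end{equation}

Now fix integers $n,I\ge1$ and a partition of $\{1,\ldots,I\}$ into classes, called \emph{clusters}.

\begin{definition}\label{def:admissible}
A configuration of points $(w^i,s^i)$, $1\le i\le I$, is \emph{admissible} if $1\le w^i\le s^i\le3w^i$ for all $i$ and if
\begin{enumerate}
\item two points of the same cluster satisfy $\delta_k\le1$;
\item two points of different clusters satisfy either $|w-w'|\ge1$, or both $|y_k-y_k'|\le1$ and $|s-s'|\ge1$.
\end{enumerate}
\end{definition}

For a cluster $C$, let $Q_C$ be the smallest closed rectangle with sides parallel to the axes that contains its points, and let $(w^C,s^C)$ be one of these points. List the numbers $w^i$, $i\in C$, each repeated $n+2$ times, as $\bar w_0,\bar w_1,\ldots$ In the same way, list the $s^i$ as $\bar s_0,\bar s_1,\ldots$ For $\beta=(C,r,q)$ with $0\le r,q<(n+2)|C|$ and for $R$ smooth near $Q_C$, let $\Delta_\beta R$ be the divided difference of $R$ with nodes $\bar w_0,\ldots,\bar w_r$ in $w$ and $\bar s_0,\ldots,\bar s_q$ in $s$. The number $B$ of indices $\beta$ does not depend on $k$ or $K$. We use two classical facts \cite{dB}, applied in each variable.
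\begin{itemize}
\item[(D1)] $r!\,q!\,\Delta_\beta R$ is the mean of $\partial_w^r\partial_s^qR$ under a probability measure on $Q_C$.
\item[(D2)] The Newton polynomial $\sum_{r,q}\Delta_{(C,r,q)}R\,\prod_{i<r}(w-\bar w_i)\prod_{i<q}(s-\bar s_i)$ has the same jets of order $n+1$ as $R$ at the points of $C$.
\end{itemize}

The next lemma says that the $E_j$ behave like exponentials with very different frequencies.

\begin{lemma}\label{lem:frequencies}
The following holds as $\min_iw^i\to\infty$, uniformly over admissible configurations.
\begin{enumerate}
\item The diameter of $Q_C$ is $O(\exp(-w^C))$.
\item If $k<j\le K-3$ and $\beta=(C,r,q)$, then $|\Delta_\beta E_j|\ge\exp(w^C)$.
\item Let $\beta\ne\beta'$ and $D_j=\log|\Delta_\beta E_j/\Delta_{\beta'}E_j|$. If $k<j<j'\le K-3$, then $|D_j-D_{j'}|\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $Q_C$, the function $y_k$ varies by at most $1$. By \eqref{eq:contraction}, the diameter of $Q_C$ is $O(e^{-y_{k+1}})$. This gives the first point, and shows that $Q_C\subset\{0\le s\le4w\}$.

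\medskip
\textbf{Derivatives of $E_j$.} We work in the region $0\le s\le4w$, with $w\to\infty$. By downward induction, $x_i\sim c_iy_i$ for $i<K$. The ring generated by $s$, by $y_i,\ldots,y_K$ and by the $e^{y_{i'}}$, $e^{x_{i'}}$ with $i<i'\le K$ contains $x_i$ and is stable under differentiation. Its generators are $O(y_i)$. So all the derivatives of $y_i$ and $x_i$ are $y_i^{O(1)}$. Moreover $\partial_wy_i\ge1$ and $\partial_sx_i\ge1$.

Let $k<j\le K-3$, and put $\eta_j=\partial_w\phi_j$ and $\mu_j=-\partial_s\phi_j$. From \eqref{eq:tower} and \eqref{eq:variation},
\begin{equation}\label{eq:freq}
\eta_j\sim e^{y_{j+1}}\partial_wy_{j+1},\quad\log\eta_j\sim y_{j+1},\qquad\mu_j\sim e^{x_{j+2}}\partial_sx_{j+2},\quad\log\mu_j\sim x_{j+2}.
\end{equation}
For $r,q\ge1$ we also have
$$\partial_w^r\phi_j=e^{y_{j+1}}y_{j+1}^{O(1)},\qquad\partial_w^r\partial_s^q\phi_j=y_{j+1}^{O(1)},\qquad\partial_s^q\phi_j=e^{x_{j+2}}y_{j+2}^{O(1)} .$$
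Thus $\partial_w^r\partial_s^q\phi_j=o(\eta_j^r\mu_j^q)$ for all $r,q\ge0$ with $r+q\ge2$. By the chain rule,
$$\partial_w^r\partial_s^qE_j\sim\eta_j^r(-\mu_j)^qE_j .$$
The gradients of $\phi_j$, $\eta_j$ and $\mu_j$ are $y_{k+1}^{O(1)}$, so these three functions vary by $o(1)$ on $Q_C$. By (D1),
\begin{equation}\label{eq:logdelta}
\log|\Delta_\beta E_j|=\big(\phi_j+r\log\eta_j+q\log\mu_j\big)(w^C,s^C)+O(1).
\end{equation}
This is equivalent to $e^{y_{j+1}}$, which proves the second point.

\medskip
\textbf{Comparison of two indices.} Let $\beta=(C,r,q)$ and $\beta'=(C',r',q')$. Unprimed functions are evaluated at $(w^C,s^C)$ and primed ones at $(w^{C'},s^{C'})$. Exchanging $\beta$ and $\beta'$ only changes the sign of $D_j$.

$\triangleright$ Suppose that $w\ge w'+1$. Then $y_{j+1}-y_{j+1}'\to\infty$, so $D_j\sim e^{y_{j+1}}$.

In the remaining cases we may assume $|y_k-y_k'|\le1$, so that $|w-w'|=O(1/y_k)$. Then $y_i-y_i'\to0$ for $i>k$. Hence $e^{y_{j+1}}-e^{y_{j+1}'}=\log(y_j/y_j')\to0$, and $\eta_j\sim\eta_j'$ by \eqref{eq:freq}. Now \eqref{eq:logdelta} gives
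$$D_j=(r-r')\log\eta_j-\big(e^{x_{j+2}}-e^{x_{j+2}'}\big)+O(y_{j+2}).$$

$\triangleright$ Suppose that $r\ne r'$. Both exponentials are $O(\log^3y_{j+1})$, so $D_j\sim(r-r')\,y_{j+1}$.

$\triangleright$ Suppose that $r=r'$ and $C\ne C'$. We may assume $s\ge s'+1$. By downward induction in \eqref{eq:tower}, $x_i-x_i'\to\infty$ for $k<i<K$. So $D_j\sim-e^{x_{j+2}}$.

$\triangleright$ Suppose that $r=r'$ and $C=C'$. Then $q\ne q'$, and \eqref{eq:logdelta} gives $D_j\sim(q-q')\,x_{j+2}$.

In each case $|D_j|\to\infty$ and $D_{j'}=o(D_j)$ for $j<j'$. This proves the third point.
\end{proof}

\subsection{Regular solutions do not escape to infinity}

Let $I\ge1$, let $\zeta^i=(y^i,x^i):\R^N\to\R^2$, $1\le i\le I$, be affine maps, and let $b^i\in\{1,\ldots,2m\}$. We consider a system of $N$ equations in $\xi\in\R^N$ of the form
\begin{equation}\label{eq:system}
\Psi\Big(\xi,\ J^nH_{b^1}(\zeta^1(\xi)),\ \ldots,\ J^nH_{b^I}(\zeta^I(\xi))\Big)=0,
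\end{equation}
where $\Psi$ is a $\mathcal C^1$ map on an open set and is definable in $\Rexp$.

\begin{proposition}\label{prop:escape}
There is no sequence $(\xi_\nu)$ of regular solutions of \eqref{eq:system} such that, for every $i$,
$$y^i(\xi_\nu)\to+\infty,\qquad U_0(\zeta^i(\xi_\nu))\to u^i\in[1,2m],\qquad b^i=\lfloor u^i+1/2\rfloor .$$
\end{proposition}

\begin{proof}
Suppose that such a sequence exists. After extracting a subsequence and relabelling, $y^1(\xi_\nu)\le y^i(\xi_\nu)$ for all $i$. Let $a$ be a finite tuple such that $\Psi$ and the $\zeta^i$ are $a$-definable.

\medskip
\textbf{Step 1: choice of the clusters and of the depth.} For each $j$ and all large $\nu$, the point $\zeta^i(\xi_\nu)$ has coordinates $(y_j,x_j)$ given by \eqref{eq:strip}, which do not depend on $K$. By a diagonal extraction, we may assume that $|y_j-y_j'|$ and $|x_j-x_j'|$ have limits in $[0,\infty]$, for every $j$ and every pair of points. By \eqref{eq:contraction}, each pair is of one of three types:
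\begin{enumerate}
\item[(a)] $\delta_j\to0$ for all large $j$;
\item[(b)] $|y_j-y_j'|\to\infty$ for all $j$;
\item[(c)] $|y_j-y_j'|\to0$ and $|x_j-x_j'|\to\infty$ for all large $j$.
\end{enumerate}
Type (a) defines an equivalence relation, and we take its classes as clusters. This fixes the number $B$. Choose $k$ so large that the limits in (a) and (c) hold for all $j\ge k$ and that Lemma \ref{lem:tail} applies. Put
$$K=k+B^2+4 .$$
For large $\nu$, the configuration $(w^i,s^i)=\kappa(\zeta^i(\xi_\nu))$ is admissible.

\medskip
\textbf{Step 2: a definable model.} By Lemma \ref{lem:frequencies}, $Q_C$ is exponentially small in $w^C$. On the other hand $\partial_u\Phi_K\ge1$ and the derivatives of $\Phi_K$ grow polynomially. So for large $\nu$, $Q_C$ lies in the interior of the domain of $U_K$, and $U_K$ varies by $o(1)$ on $Q_C$. Therefore $u^i$, and hence $b^i$, is the same for all $i\in C$. Call the latter value $b$.

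By \eqref{eq:strip}, the function $H_b\circ\kappa^{-1}$ is the product of $U_K(w,s)-b$ and of the exponential of one coordinate of $S_K+\psi_K(w)$. By Lemma \ref{lem:bounds}, all its derivatives are $w^{O(1)}$. Its derivative in $s$ is positive, with inverse $w^{O(1)}$. Let $\theta_{C,\nu}$ be its Newton polynomial on the cluster $C$. By (D1), and because the nodes are $O(w^C)$, the coefficients of $\theta_{C,\nu}$ are $(w^C)^{O(1)}$.

We now let $\theta=(\theta_C)$ range over all families of polynomials in $(w,s)$, with $\theta_C$ of degree less than $(n+2)|C|$ in each variable. We write $\|\theta_C\|$ for the largest modulus of a coefficient, and $C(i)$ for the cluster of $i$. Put
$$\Theta(\xi,\gamma,\theta)=\Psi\Big(\xi,\ \big(J^n(\theta_{C(i)}\circ\kappa_\gamma)(\zeta^i(\xi))\big)_{1\le i\le I}\Big).$$
This is a $\mathcal C^1$ map on an open set. For an integer $M$, let $W$ be the set of $(\gamma,\tau,\xi,\theta)$ such that:
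\begin{itemize}
\item $\Theta(\xi,\gamma,\theta)=0$ and $\partial_\xi\Theta(\xi,\gamma,\theta)$ is invertible;
\item $\tau=y^1(\xi)\le y^i(\xi)$ for all $i$;
\item the configuration $(w^i,s^i)=\kappa_\gamma(\zeta^i(\xi))$ is admissible, with $\gamma$ in place of $\gamma^\star$ in \eqref{eq:tower};
\item $\|\theta_{C(i)}\|\le(w^i)^M$ and $\partial_s\theta_{C(i)}(w^i,s^i)\ge(w^i)^{-M}$ for all $i$.
\end{itemize}
The set $W$ is $(a,c_0,\ldots,c_{k-1})$-definable, since the functions $H_b$ do not enter its definition.

The value and the Jacobian matrix of \eqref{eq:system} depend on the $H_b$ only through jets of order $n+1$. So by (D2), we can choose $M$ such that
$$\big(\gamma^\star,\ y^1(\xi_\nu),\ \xi_\nu,\ (\theta_{C,\nu})_C\big)\in W\qquad\text{for all large }\nu .$$

\medskip
\textbf{Step 3: differentiation in the constants.} By definable choice, there are $(a,c_0,\ldots,c_{k-1})$-definable maps $\xi(\gamma,\tau)$ and $\theta(\gamma,\tau)$, defined on the projection of $W$, whose joint graph lies in $W$. From now on we forget the sequence $(\xi_\nu)$. We evaluate these maps at $(\gamma^\star,\tau)$ and let $\tau\to\infty$.

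By Lemmas \ref{lem:tail} and \ref{lem:derivative}, the maps are defined and $\mathcal C^1$ near $(\gamma^\star,\tau)$, and
\begin{equation}\label{eq:slow}
\|\partial_{\gamma_j}\theta_C\|=(w^C)^{O(1)} .
\end{equation}
The corresponding configuration is admissible and $\min_iw^i\to\infty$, so Lemma \ref{lem:frequencies} applies to it. In particular $\partial_s\theta_C\ge\frac12(w^C)^{-M}$ on $Q_C$.

For a family $R=(R_C)$, where $R_C$ is a smooth function near $Q_C$, define
$$\Lambda(R)=-dy^1\cdot(\partial_\xi\Theta)^{-1}\cdot\partial_J\Psi\cdot\Big(J^n\big((R_{C(i)}\,\partial_s\theta_{C(i)})\circ\kappa\big)(\zeta^i(\xi))\Big)_{1\le i\le I},$$
where $\partial_J\Psi$ is the differential of $\Psi$ in its jet arguments. This is the first-order displacement of $y^1(\xi)$ when each $\theta_C$ is perturbed by $R_C\,\partial_s\theta_C$. It is linear in $R$, and depends only on the jets of order $n$ of each $R_C$ at the points of $C$. By (D2), there are real numbers $\lambda_\beta$, depending on $\tau$, such that
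$$\Lambda(R)=\sum_{\beta=(C,r,q)}\lambda_\beta\,\Delta_\beta R_C .$$

We differentiate the identities $\Theta(\xi(\gamma,\tau),\gamma,\theta(\gamma,\tau))=0$ and $y^1(\xi(\gamma,\tau))=\tau$, first in $\tau$ and then in $\gamma_j$. Using \eqref{eq:variation}, we obtain
\begin{equation}\label{eq:key}
\Lambda\left(\frac{\partial_\tau\theta}{\partial_s\theta}\right)=1,\qquad\Lambda(E_j)=\Lambda\left(\frac{\partial_{\gamma_j}\theta}{\partial_s\theta}\right).
\end{equation}
Here the quotients are taken cluster by cluster, and $E_j$ stands for the family with $R_C=E_j$ for all $C$.

\medskip
\textbf{Step 4: contradiction.} By the first identity in \eqref{eq:key}, the $\lambda_\beta$ are not all zero. By \eqref{eq:slow} and the lower bound on $\partial_s\theta_C$, all the derivatives of $\partial_{\gamma_j}\theta_C/\partial_s\theta_C$ are $(w^C)^{O(1)}$ on $Q_C$. By (D1), so are its divided differences. In contrast, $|\Delta_\beta E_j|\ge\exp(w^C)$. The second identity in \eqref{eq:key} thus gives, for large $\tau$ and every $j$ with $k<j\le K-3$,
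$$\Big|\sum_\beta\lambda_\beta\,\Delta_\beta E_j\Big|\le\frac12\max_\beta|\lambda_\beta\,\Delta_\beta E_j| .$$
The maximum is positive. If it is attained at $\beta$, then there is $\beta'\ne\beta$ such that
$$1\le\left|\frac{\lambda_\beta\,\Delta_\beta E_j}{\lambda_{\beta'}\,\Delta_{\beta'}E_j}\right|\le2B .$$
There are $B^2+1$ values of $j$, so two of them, $j<j'$, give the same pair $(\beta,\beta')$. For this pair, $|D_j-D_{j'}|\le\log(2B)$. For large $\tau$ this contradicts the third point of Lemma \ref{lem:frequencies}.
\end{proof}

\noindent\textbf{Remark:} The condition on $b^i$ ensures that each cluster involves a single function $H_b$. It cannot be dropped, because $H_{2l-1}-H_{2l}=\rho_l$ may oscillate. It can be met for $h_l$ because \eqref{eq:h} allows either value of $b$ at an interior point.

\subsection{End of the proof of Theorem \ref{thm:main}}

Let $\sigma(v)=1/(1+e^{-v})$ and $\tilde h_l(y,v)=h_l(y,\sigma(v))$, which is a $\mathcal C^\infty$ function on $\R^2$. Let $\mathcal F_N$ be the ring generated by the affine functions on $\R^N$, their exponentials, and the functions $(\partial^\alpha\tilde h_l)(y(\xi),v(\xi))$ with $y$ and $v$ affine. By Theorem \ref{thm:criterion}, it is enough to show that a square system with entries in $\mathcal F_N$ has no infinite sequence $(\xi_\nu)$ of distinct regular solutions.

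Suppose that there is one. The system involves finitely many triples $(l,y,v)$. After extraction, for each triple, $y(\xi_\nu)$ is either bounded above or tends to $+\infty$. In the first case we restrict $\tilde h_l$ to a half-plane $\{y<Y'\}$, where it is definable in $\Rexp$. If all the triples are of this kind, we obtain an infinite discrete set definable in $\Rexp$, which is impossible.

For each triple with $y(\xi_\nu)\to+\infty$, we add three unknowns $x^-,x^+,x^\circ$ and three equations
$$H_{2l-1}(y(\xi),x^-)=0,\qquad H_{2l}(y(\xi),x^+)=0,\qquad x^\circ=x^-+\sigma(v(\xi))\,(x^+-x^-).$$
They give $x^-=F_{2l-1}(y(\xi))$ and $x^+=F_{2l}(y(\xi))$, and their Jacobian matrix in the new unknowns is invertible. After a further extraction, $U_0(y,x^\circ)$ converges along the sequence to some $u\in[2l-1,2l]$. We take $b=\lfloor u+1/2\rfloor$ in \eqref{eq:h}.

By implicit differentiation, the derivatives of $F_{2l-1}$ and $F_{2l}$ are rational functions of the jets of $H_{2l-1}$ at $(y,x^-)$ and of $H_{2l}$ at $(y,x^+)$. The denominators are powers of the positive derivatives in $x$. By \eqref{eq:h}, each $\partial^\alpha\tilde h_l(y,v)$ is then a rational function of these two jets, of the jet of $H_b$ at $(y,x^\circ)$, and of $x^-$, $x^+$ and $\sigma(v)$. We substitute these expressions in the original equations.

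The enlarged system has the form \eqref{eq:system}. Eliminating the new unknowns gives back the original system, so the $\xi_\nu$ extend to regular solutions. They satisfy the conditions of Proposition \ref{prop:escape}, which is a contradiction. \qed

\section{Proofs of Theorems \ref{thm:single} and \ref{thm:multiple}}\label{sec:proofs}

\subsection{A well with prescribed mass}

Let $h_l$ and $\rho_l$ be given by Theorem \ref{thm:main}. For $y\ge4$ and $\omega=(\omega_1,\omega_2)$ in the unit circle, put
$$k_l(y,\omega)=|\omega_1|\;\chi(y\omega_2-1)\;\chi\big(y(1-\omega_2)-1\big)\;h_l(y,\omega_2)\quad\text{if }0<\omega_2<1,$$
and $k_l(y,\omega)=0$ otherwise. This function is smooth and definable, and all its derivatives are $y^{O(1)}$. The cut-off factors change $\int h_l\,dv$ by $O(\rho_l\,y^{-1}\log^3y)$. Hence, for the arc length $d\omega$,
$$\frac12\int k_l(y,\omega)\,d\omega\sim\rho_l(y).$$

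Let $g(y,\omega)$ be one of the functions
$$y^{-1}+k_l(y,\omega)\qquad\text{or}\qquad y^{-1}+k_1(y,\omega)+k_2(y,-\omega),$$
and put $P(\tau,\omega)=\frac12\log g(\log\tau,\omega)$. Then $P$ and all its derivatives are $(\log\tau)^{O(1)}$, and $\partial_\tau P\to0$ uniformly. So for large $\tau$, the closed curves $\omega\mapsto e^{-\tau+P(\tau,\omega)}\,\omega$ foliate a punctured neighbourhood of $0$ in $\R^2$. Define $G=e^{-\tau}$ on the curve with parameter $\tau$, and $G(0)=0$.

The function $G$ is definable, and smooth away from $0$. By the implicit function theorem, the derivatives of $\tau$ with respect to $\log\|z\|$ and to the polar angle of $z$ are $(\log\tau)^{O(1)}$. Therefore
\begin{equation}\label{eq:G}
G(z)=\|z\|^{1+o(1)},\qquad|\partial^\alpha G(z)|\le\|z\|^{1-|\alpha|+o(1)}\qquad(z\to0).
\end{equation}

Let $\varphi(r)=e^{-1/r^2}$ for the class $(\mathrm R_\infty)$, and $\varphi(r)=r^{2p}$ for the class $(\mathrm R_p)$. Near the origin of $\R^d=\R^2\times\R^{d-2}$, put
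$$f_g(z,z')=\varphi(G(z))+\varphi(\|z'\|).$$
By \eqref{eq:G}, $f_g$ has the required regularity and behaviour at $0$. It vanishes only at $0$.

Let $r(t)=\varphi^{-1}(t)$ and $y(t)=L(1/r(t))$. Fix a small $r_0>0$, the same for the finitely many choices of $g$.

\begin{lemma}\label{lem:mass}
Let $\mathcal A$ be the unit circle or an arc of it, and suppose that $\frac12\int_{\mathcal A}g(y,\omega)\,d\omega\sim\rho_l(y)$. Then, as $t\to0$,
$$\int_{\{G(z)\le r_0,\ z/\|z\|\in\mathcal A,\ \|z'\|\le r_0\}}e^{-f_g/t}\,dz\,dz'\sim Z(t)\,\rho_l(y(t)),$$
where $Z(t)>0$ does not depend on $g$, $\mathcal A$ or $l$.
\end{lemma}

\begin{proof}
The integral in $z'$ is a common factor. Let $V(\varepsilon)$ be the area of $\{\varphi(G)\le\varepsilon,\ z/\|z\|\in\mathcal A\}$. In polar coordinates,
$$V(\varepsilon)=\frac{r(\varepsilon)^2}2\int_{\mathcal A}g(y(\varepsilon),\omega)\,d\omega\sim r(\varepsilon)^2\rho_l(y(\varepsilon)).$$
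The function $\log\rho_l$ is Lipschitz, and $y(q\varepsilon)-y(\varepsilon)\to0$ for every $q>0$. So $V$ is regularly varying at $0$, with index $\alpha=0$ for $(\mathrm R_\infty)$ and $\alpha=1/p$ for $(\mathrm R_p)$. By Karamata's theorem \cite[XIII.5]{Fel}, the integral in $z$ satisfies
$$\int_0^{\varphi(r_0)}e^{-\varepsilon/t}\,dV(\varepsilon)\sim\Gamma(1+\alpha)\,V(t).\qedhere$$
\end{proof}

Given distinct points $x_l^\star$ and functions $g_l$ as above, take $\delta>0$ small, put $\chi_l(x)=\chi(2-\|x-x_l^\star\|^2/\delta^2)$, and define
\begin{equation}\label{eq:f}
f(x)=\sum_l\chi_l(x)\,f_{g_l}(x-x_l^\star)+\Big(1-\sum_l\chi_l(x)\Big)\big(1+\|x\|^2\big).
\end{equation}
This is a potential in the required class, definable in the structure of Theorem \ref{thm:main}. It vanishes exactly at the points $x_l^\star$. We decrease $r_0$ so that $\chi_l=1$ on the translated domains of Lemma \ref{lem:mass}. By Proposition \ref{prop:basic}, the mass of $\pi_t$ outside any neighbourhood of the $x_l^\star$ tends to $0$.

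\subsection{Single well case}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Apply Theorem \ref{thm:main} with $m=2$ and a sequence $(S_j)$ such that the difference of its two coordinates is unbounded above and below. Take \eqref{eq:f} with one well, at $0$, and with $g=y^{-1}+k_1(y,\omega)+k_2(y,-\omega)$. Since $y^{-1}=o(\rho_l)$, Lemma \ref{lem:mass} applies to the upper and lower half-circles. It gives
$$\pi_t(x_2>0)=\frac{\rho_1}{\rho_1+\rho_2}(y(t))+o(1),$$
which has lower limit $0$ and upper limit $1$.

Suppose that $T_t(X_t)$ converges in law to a vector $X$ with a density, and let $A_t=T_t(\{x_2>0\})$. Take a cell decomposition of $\R^d\times(0,1)$ compatible with the set $\{(x,t):x\in A_t\}$. Over each open cell of $\R^d$, the lowest cell is either contained in this set or disjoint from it. Let $O$ and $O'$ be the unions of the open cells of $\R^d$ of the first and of the second kind.

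For small $t$, any given compact subset of $O$ lies in $A_t$, and any given compact subset of $O'$ is disjoint from $A_t$. Since $\mathbb P(X\in O\cup O')=1$, the portmanteau theorem gives $\mathbb P(T_t(X_t)\in A_t)\to\mathbb P(X\in O)$. By injectivity this probability equals $\pi_t(x_2>0)$, which is a contradiction.
\end{proof}

\subsection{Multiple well case}

\begin{proof}[Proof of Theorem \ref{thm:multiple}]
We identify $\mathcal K$ with a subset of the simplex of $\R^m$. For $S\in\R^m$, let $\mathbf p(S)$ be the probability vector proportional to the exponentials of the coordinates of $S$. Let $O_n$ be the set of positive probability vectors at distance less than $1/n$ from $\mathcal K$. It is a union of convex sets indexed by the points of $\mathcal K$, and the sets indexed by nearby points intersect. Since $\mathcal K$ is connected, so is $O_n$. The open set $\mathbf p^{-1}(O_n)$ is homeomorphic to $O_n\times\R$, so it is polygonally connected.

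We start from $0$, join a point of $\mathbf p^{-1}(O_1)$, and then concatenate polygonal paths. The $n$-th path stays in $\mathbf p^{-1}(O_n)$ and ends in $\mathbf p^{-1}(O_{n+1})$, and its image under $\mathbf p$ passes within $2/n$ of every point of $\mathcal K$. The image of the whole line under $\mathbf p$ has exactly $\mathcal K$ as its set of limit points. After subdivision, the vertices form a sequence $(S_j)$ as in Theorem \ref{thm:main}.

Take \eqref{eq:f} with $g_l=y^{-1}+k_l$. By Lemma \ref{lem:mass}, a small fixed neighbourhood of $x_l^\star$ has $\pi_t$-mass
$$\frac{\rho_l(y(t))}{\rho_1(y(t))+\cdots+\rho_m(y(t))}+o(1).$$
The function $y(t)$ is continuous and tends to infinity as $t\to0$. By the second point of Theorem \ref{thm:main}, $\mathcal L(f)=\mathcal K$.
\end{proof}

\appendix

\section{The criterion for o-minimality}

Let $(\mathcal F_N)$ be a family of rings with the stability properties of Theorem \ref{thm:criterion}. Wilkie's theorem of the complement \cite{Wil99}, applied to the projections of the zero sets of its elements, gives o-minimality under the following condition: for each $g\in\mathcal F_N$, the number of connected components of $\{g=0\}\cap V$ is bounded independently of the affine subspace $V$. That this condition follows from the finiteness of regular solutions is due to Lion \cite{Lion}. We include a proof for the form stated here.

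\medskip
\textbf{Uniform bounds for regular solutions.} We claim that a square system $g(\xi,a)=0$ with entries in the family has a number of regular solutions that is bounded independently of $a\in\R^q$. We argue by induction on $q$, the case $q=0$ being the hypothesis. Write $a=(a',s)$ with $s\in\R$, and consider
$$\Gamma_{a'}=\{(\xi,s,z):\ g(\xi,a',s)=0,\ z\det\partial_\xi g(\xi,a',s)=1\}.$$
This is a closed one-dimensional submanifold, given by equations of full rank. The coordinate $s$ is a local diffeomorphism on it, hence injective on each component. So the number of regular solutions is at most the number of components of $\Gamma_{a'}$.

Suppose that this last number is unbounded along a sequence $(a'_\nu)$. By Sard's theorem, there is a point such that the squared distance to it is a Morse function on every $\Gamma_{a'_\nu}$. Each component contains a minimum of this function, which gives a regular solution of the Lagrange system. That system has entries in the family and has only the $q-1$ parameters $a'$. This contradicts the induction hypothesis.

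\medskip
\textbf{Uniform bounds for components.} Write $Z=\{g=0\}\cap V$ as the zero set of $F(\xi)=g(\xi)^2+\|T\xi-b\|^2$, where the matrix $T$ and the vector $b$ are parameters. If $Z$ has at least $q$ components, it is a disjoint union of $q$ non-empty closed sets $Z_i$. Choose $R$ such that each $Z_i$ meets $\{\|\xi\|<R\}$, and choose disjoint bounded open neighbourhoods $O_i$ of the compact sets $Z_i\cap\{\|\xi\|\le R\}$.

Let $F_\varepsilon=F+\varepsilon\|\xi\|^2$. As $\varepsilon\to0$, the compact sets $\{F_\varepsilon\le\varepsilon R^2\}$ decrease to $Z\cap\{\|\xi\|\le R\}$. So for small $\varepsilon$, we have $F_\varepsilon>\varepsilon R^2$ on each $\partial O_i$, and $F_\varepsilon<\varepsilon R^2$ somewhere in each $O_i$. If $v$ is a small regular value of $\nabla F_\varepsilon$, then $F_\varepsilon-v\cdot\xi$ has a local minimum in each $O_i$. The system $\nabla F_\varepsilon=v$ thus has at least $q$ regular solutions. By the first part, $q$ is bounded independently of $V$.

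\end{document}
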